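# Decomposability of Multilinear Sets: An Exact One-Sided Criterion and the Complexity of the General Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilinear set $\mathcal S_G$ of a hypergraph $G=G_1\cup G_2$ is decomposable if its convex hull is obtained by convexifying $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$ separately. Del Pia and Khajavirad proved that this holds for section hypergraphs with a complete intersection. We replace completeness by the weakest possible hypothesis on one side. Given $G_1$ and the set of shared nodes, decomposability holds for every $G_2$ if and only if each family of edges connected through the unshared nodes of $G_1$ covers, among the shared nodes, an edge, a single node, or nothing. This criterion can be tested in polynomial time. In contrast, for hypergraphs of unbounded rank, deciding decomposability for a given pair $G_1,G_2$ is $\Pi_2^p$-complete, even if each side has only one node and one edge outside the intersection. Finally, for several hypergraphs whose pairwise intersections all equal one hypergraph with $\kappa$ missing edges, we reduce the number of parts that must be convexified together from $2^\kappa$ to $\kappa+1$. This is best possible for every incomplete intersection.

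*Key words:* Multilinear polytope; Convex hull; Decomposition; Binary polynomial optimization; Polynomial hierarchy

## 1 Introduction

Linear relaxations of binary polynomial optimization problems are usually built by giving each monomial its own variable. The monomials are recorded in a hypergraph $G=(V,E)$, whose edges are subsets of $V$ with at least two elements. The feasible points form the *multilinear set*
$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v,\ e\in E\Big\}.$$
Its convex hull $\mathrm{MP}_G$ is the *multilinear polytope*, which for graphs is Padberg's Boolean quadric polytope [16].

Suppose that $G$ is the union of hypergraphs $G_j$, $j\in J$. The set $\mathcal S_G$ is *decomposable* into the sets $\mathcal S_{G_j}$ if linear descriptions of the polytopes $\mathrm{MP}_{G_j}$ together describe $\mathrm{MP}_G$. The parts are usually *section hypergraphs*, meaning that each consists of a set of nodes and all edges of $G$ inside that set.

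Del Pia and Khajavirad [5, Theorem 1] proved that $\mathcal S_G$ is decomposable along two section hypergraphs whose intersection is *complete*, that is, has all possible edges. They also showed that every incomplete hypergraph is the intersection of *some* pair that does not decompose [5, Theorem 3]. Completeness is therefore the right condition if only the intersection is known.

Later results use the structure of one side to allow incomplete intersections. They treat a side whose edges contain or avoid the intersection [6], a two-laminar $\beta$-acyclic side [7], and nest points [8]. A further condition appears in [4], and versions for signed hypergraphs appear in [9, 10]. Such theorems underlie many known convex hull descriptions; see also [11]. All of these conditions are sufficient conditions.

For general polytopes, Margot [15] showed that descriptions can be glued when the projected faces property holds. Conforti and Pashkovich [2] proved that this property is necessary if gluing is to work for arbitrary composition rules. They also gave a path criterion for it in stable set polytopes [2, Remark 2]. This is the closest precedent for our one-sided result. Their necessity argument selects arbitrary subsets of vertices, whereas our second part must itself be a multilinear set.

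In Section 2 we determine exactly when a hypergraph $G_1$, with a prescribed set of shared nodes, can be split off from every $G_2$ (Theorem 3). Every sufficient condition for section hypergraphs that refers only to $G_1$ and the intersection is thus a special case of ours. In Section 3 we replace the exponential bound of [5, Theorem 4] by a tight linear one. In Section 4 we find the new decompositions in polynomial time. In Section 5 we prove that, without a bound on the rank, deciding decomposability for a given pair is $\Pi_2^p$-complete (Theorem 5). Unless $\mathrm{NP}=\mathrm{coNP}$, no criterion for arbitrary pairs can therefore provide polynomial-time checkable certificates for either answer.

## 2 Decomposability of multilinear sets

We represent valid inequalities by nonnegative polynomials, as Boros and Hammer [1] did in the quadratic case. Let $F(G)$ consist of the empty set, the singletons of $V$, and the edges of $G$. Write $x^T=\prod_{v\in T}x_v$. Every function $g$ on $\{0,1\}^V$ has a unique expansion $g=\sum_T c_T(g)x^T$. Define
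$$L(G)=\operatorname{span}\{x^T:T\in F(G)\},\qquad C(G)=\{g\in L(G): g\ge 0\text{ on }\{0,1\}^V\}.$$
Replacing $x^T$ by $z_T$ identifies $C(G)$ with the cone of valid inequalities for $\mathrm{MP}_G$. For $U\subseteq V$, we write $\min_U g$ for the function obtained by minimizing $g$ over the binary variables indexed by $U$.

A *separation* of $G$ is a pair $(G_1,G_2)$ of section hypergraphs with union $G$. For a separation we always write
$$\bar G=G_1\cap G_2,\qquad W=V(\bar G),\qquad U_i=V(G_i)\setminus W.$$

**Lemma 1.** *Let $G=G_1\cup G_2$. Then $\mathcal S_G$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$ if and only if $C(G)=C(G_1)+C(G_2)$.*

*For a separation, this is equivalent to the following: whenever $g_i\in L(G_i)$ and the functions $m_i=\min_{U_i}g_i$ satisfy $m_1+m_2\ge0$, there is $h\in L(\bar G)$ with*
$$-m_2\le h\le m_1. \tag{1}$$

*Proof.* By Farkas' lemma, $C(G_1)+C(G_2)$ is the cone of inequalities valid for the nonempty polyhedron defined by the two descriptions. Two polyhedra coincide exactly when they have the same valid inequalities. This gives the first statement.

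For the second, every element of $L(G)$ has the form $g_1+g_2$, and it is nonnegative exactly when $m_1+m_2\ge0$. Since $L(G_1)\cap L(G_2)=L(\bar G)$, its other representations are $(g_1-h)+(g_2+h)$ with $h\in L(\bar G)$. Both terms are nonnegative exactly when (1) holds. □

### 2.1 A sufficient condition

Let $U\subseteq V$, and let $E_U$ be the set of edges that meet $U$. The *trace* of $B\subseteq E_U$ is
$$t(B)=\bigcup_{e\in B}(e\setminus U).$$
A nonempty $B\subseteq E_U$ is a *$U$-cluster* if it is connected when two edges are regarded as adjacent whenever they share a node of $U$. Let $\mathcal T(G,U)$ be the family of traces of $U$-clusters. We call $U$ *removable* if
$$\mathcal T(G,U)\subseteq F(G).$$
For a separation we write $\mathcal T_i=\mathcal T(G,U_i)=\mathcal T(G_i,U_i)$. Whether $U_1$ is removable depends only on $G_1$ and $W$.

The next lemma combines two standard devices: elimination of variables by minimization (see [3]), and cancellation in a Möbius expansion, as used for Markov random fields [14] and in cluster expansions.

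**Lemma 2.** *Let $g=\sum_{u\in U}c_ux_u+\sum_{e\in E_U}c_ex^e$. Then $\min_U g$ is a linear combination of $1$ and the monomials $x^T$, $T\in\mathcal T(G,U)$.*

*Proof.* For $B\subseteq E_U$, define the numbers
$$m(B)=\min_U\Big(\sum_{u\in U}c_ux_u+\sum_{e\in B}c_ex^{e\cap U}\Big),\qquad \hat m(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}m(B').$$
For $x\in\{0,1\}^{V\setminus U}$, let $B(x)=\{e\in E_U:x^{e\setminus U}=1\}$. Möbius inversion gives
$$(\min_U g)(x)=m(B(x))=\sum_{B\subseteq B(x)}\hat m(B)=\sum_{B\subseteq E_U}\hat m(B)\,x^{t(B)}.$$

Suppose that $B$ is nonempty and is not a cluster. Partition it into nonempty sets $B_1,B_2$ that cover disjoint subsets of $U$. For every $B'\subseteq B$ the minimization separates, so
$$m(B')=m(B'\cap B_1)+m(B'\cap B_2)-m(\emptyset).$$
Each term on the right is independent of the presence of some edge of $B$ in $B'$. Its alternating sum therefore vanishes, and $\hat m(B)=0$. □

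**Theorem 1.** *Let $U$ be removable in $G$, and let $G_2$ be the section hypergraph on $V\setminus U$. Let $G_1$ be any hypergraph made of nodes and edges of $G$ that contains $U$, all edges in $E_U$, and all edges in $\mathcal T(G,U)$. Then $\mathcal S_G$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$. In particular, this holds for every separation in which $U_1$ is removable.*

*Proof.* Let $g\in C(G)$. Write $g=g'+g''$, where $g'$ collects the monomials that meet $U$, and put $m=\min_Ug'$. By Lemma 2, $m\in L(G_1)\cap L(G_2)$. We have $g'-m\ge0$ and $g''+m=\min_U g\ge0$. Hence
$$g=(g'-m)+(g''+m)\in C(G_1)+C(G_2),$$
and Lemma 1 applies. □

We next recover the conditions of [5, 6, 7, 8], in that order. A *$\beta$-cycle* is a cyclic alternating sequence of distinct nodes and distinct edges, at least three of each, in which every node lies in its two neighboring edges and in no other edge of the sequence.

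**Corollary 1.** *For a separation, $U_1$ is removable in each of the following cases:*

*(a) $\bar G$ is complete.*

*(b) $W\in F(G)$, and every edge meeting $U_1$ contains $W$ or is disjoint from $W$.*

*(c) $W\in F(G)$, $G_1$ has no $\beta$-cycle, and any two edges of $G_1$ with at least two common nodes are nested.*

*Moreover, $\{v\}$ is removable if the edges $e$ containing $v$ form a chain and satisfy $e\setminus\{v\}\in F(G)$.*

*Proof.* Only (c) needs an argument. Let $B$ be a cluster with $|t(B)|\ge2$, so that $W$ is an edge. If an edge of $B$ has two nodes in $W$, it contains $W$, and $t(B)=W$.

Otherwise, take a shortest sequence $e_1,\dots,e_k$ in $B$ such that consecutive edges share a node $u_i\in e_i\cap e_{i+1}\cap U_1$, and $e_1,e_k$ contain distinct nodes $a,b$ of $W$. Then $k\ge2$. By minimality, the inner edges avoid $W$, and nonconsecutive edges share no node of $U_1$. Thus $a,e_1,u_1,\dots,e_k,b,W$ is a $\beta$-cycle, a contradiction. □

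**Example 1.** Let $W=\{a,b,c\}$, and let $\bar G$ have edges $\{a,c\},\{b,c\},\{a,b,c\}$. Obtain $G_1$ by adding nodes $u,v$ and edges $\{u,a\},\{v,b\},\{u,v,c\}$. The traces of the clusters are all nonempty subsets of $W$ except $\{a,b\}$, so $\{u,v\}$ is removable. None of the cases of Corollary 1 applies to this set or its nodes. All three shared nodes interact with $\{u,v\}$, and $\mathrm{MP}_{\bar G}$ is not a simplex, so the gluing argument of [5] is not available either. ◇

### 2.2 A necessary condition

We now show that the monomials allowed by Lemma 2 do occur.

**Lemma 3.** *Consider a separation, and let $T\in\mathcal T_1$.*

*(i) Some $g\in L(G_1)$ satisfies $\min_{U_1}g=-x^T$.*

*(ii) If $T$ is an inclusionwise minimal member of $\mathcal T_1\setminus F(G)$, then some $g\in L(G_1)$ satisfies $\min_{U_1}g=x^T$.*

*Proof.* Write $U=U_1$. For a cluster $B$, let $U(B)$ be the set of nodes of $U$ that it covers. Choose $u_0\in U(B)$ and put
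$$g_B=-x_{u_0}+\sum_{e\in B}\ \sum_{u\in e\cap U}(x_u-x^e).$$
(Connected families of edges are used in a similar way in the spanning-tree inequalities of [12].)

Each term $x_u-x^e$ is $0$ or $1$, so $g_B\ge-1$. Equality requires $x_{u_0}=1$ and all these terms to vanish. By connectivity, this happens exactly when all nodes covered by $B$ have value one. Also, $g_B=0$ when $x$ vanishes on $U(B)$. Thus $\min_Ug_B=-x^{t(B)}$, proving (i).

For (ii), choose a cluster $B$ with trace $T$ and as few edges as possible. If $B=\{e\}$, take $g=x^e+\sum_{u\in e\cap U}(1-x_u)$.

Otherwise, choose $e\in B$ such that $B'=B\setminus\{e\}$ is a cluster; a leaf of a spanning tree of $B$ will do. Then $T'=t(B')$ is a proper subset of $T$, so $T'\in F(G)$. Put
$$g=(x^{T'}+g_{B'})+x^e+\sum_{u\in(e\cap U)\setminus U(B')}(1-x_u).$$
The three summands take nonnegative integer values.

- If $x^{T'}=0$, set the variables of $U(B')$ to zero and the other variables of $U$ to one. Since $e$ meets $U(B')$, this gives $g=0=x^T$.
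- If $x^{T'}=1$, setting all variables of $U$ to one gives $g=x^{e\setminus U}=x^T$.

Finally, $g$ cannot vanish when $x^T=1$. Indeed, if the first and third summands vanish, then all nodes of $e$ have value one, and the second summand is $1$. Hence $\min_Ug=x^T$. □

**Theorem 2.** *Consider a separation. If an inclusionwise minimal member of $\mathcal T_1\setminus F(G)$ belongs to $\mathcal T_2$, then $\mathcal S_G$ is not decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$. Consequently, when $\mathcal T_1\subseteq\mathcal T_2\cup F(G)$, decomposability holds if and only if $U_1$ is removable.*

*Proof.* Let $T$ be such a member. Lemma 3, applied to each side, gives $m_1=x^T$ and $m_2=-x^T$ in Lemma 1. The only function satisfying (1) is $h=x^T$, which is not in $L(\bar G)$. The last statement now follows from Theorem 1. □

Let $\bar G^*$ be obtained from $\bar G$ by adding a new node $v$ and the edges $\{v,i\}$, $i\in V(\bar G)$. This single hypergraph detects every failure.

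**Theorem 3.** *Let $G_1$ be a hypergraph, let $W\subsetneq V(G_1)$, and let $\bar G$ be its section hypergraph on $W$. The following are equivalent:*

*(i) $V(G_1)\setminus W$ is removable in $G_1$.*

*(ii) $\mathcal S_{G_1\cup G_2}$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$ for every $G_2$ with $V(G_1)\cap V(G_2)=W$ whose section hypergraph on $W$ is $\bar G$.*

*(iii) $\mathcal S_{G_1\cup\bar G^*}$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{\bar G^*}$.*

*Proof.* Theorem 1 shows that (i) implies (ii), and (iii) is a special case of (ii). For $G_2=\bar G^*$, the family $\mathcal T_2$ contains every nonempty subset of $W$. Hence (iii) implies (i) by Theorem 2. □

If $G_1$ is a second copy of $\bar G^*$, condition (i) says that $\bar G$ is complete. This recovers the converse in [5], whose proof also attaches two such nodes, without identifying any facet.

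## 3 Decomposability with sparse intersection hypergraphs

Let $\kappa(\bar G)$ be the number of subsets of $V(\bar G)$ outside $F(\bar G)$. For parts with common pairwise intersection $\bar G$, Theorem 4 of [5] shows that it suffices to convexify unions of $2^{\kappa(\bar G)}$ parts. As in that proof, we add missing edges. We add only those that are traces, and we use Helly's theorem in place of Fourier elimination.

**Theorem 4.** *Let $G_j$, $j\in J$, be at least two section hypergraphs with union $G$, all of whose pairwise intersections equal $\bar G$. Put $W=V(\bar G)$ and*
$$\mathcal M=\bigcup_{j\in J}\mathcal T\big(G,V(G_j)\setminus W\big)\setminus F(G),\qquad k=|\mathcal M|\le\kappa(\bar G).$$

*(i) If $|J|\ge k+1$, then $\mathcal S_G$ is decomposable into the multilinear sets of the unions of $k+1$ parts.*

*(ii) For every $\bar G$ with $\kappa=\kappa(\bar G)\ge1$, there is such a family of $\kappa+1$ parts for which unions of $\kappa$ parts do not suffice.*

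*Proof.* (i) Add the members of $\mathcal M$ as edges to $G$ and to each $G_j$, obtaining $G'$ and $G'_j$. The clusters are unchanged, so every set $V(G_j)\setminus W$ is now removable. By repeated use of Theorem 1, $\mathcal S_{G'}$ is decomposable into the sets $\mathcal S_{G'_j}$.

Let $z$ satisfy the descriptions for all unions of $k+1$ parts, and let $z^j$ be its restriction to $G_j$. Consider the convex sets
$$P_j=\{\zeta\in\mathbb R^{\mathcal M}:(z^j,\zeta)\in\mathrm{MP}_{G'_j}\}.$$
Any $k+1$ of them intersect: write the restriction of $z$ to the corresponding union as a convex combination of points of its multilinear set, and average the monomials $x^T$, $T\in\mathcal M$, with the same weights. By Helly's theorem, all the $P_j$ contain a common point $\zeta$. Then $(z,\zeta)\in\mathrm{MP}_{G'}$, so $z\in\mathrm{MP}_G$.

(ii) One part is $\bar G^*$, with new node $v$. For each $T\subseteq W$ outside $F(\bar G)$, another part $G_T$ is obtained from $\bar G$ by adding a node $u_T$ and the edge $T\cup\{u_T\}$. Let $n=|W|$. Define $z_e=2^{-|e|}$ for nonempty $e\in F(\bar G)$, and
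$$z_{u_T}=1,\qquad z_{T\cup\{u_T\}}=2^{-|T|},\qquad z_v=2^{1-n},\qquad z_{\{v,i\}}=0\quad(i\in W).$$

We regard convex combinations as probability distributions. A distribution representing $z$ would give every monomial $x^T$, $T\subseteq W$, the mean $2^{-|T|}$. It would therefore be uniform on $\{0,1\}^W$. But $x_v=1$ would imply $x_W=0$, giving $z_v\le2^{-n}$. Hence $z\notin\mathrm{MP}_G$.

If $\bar G^*$ is omitted, the uniform distribution with all $x_{u_T}=1$ represents the rest of $z$. If $G_T$ is omitted, give the point of $\{0,1\}^W$ with support $S$ the probability
$$2^{-n}\big(1+(-1)^{|S|}\big)\ \text{ if }S\subseteq T,\qquad 2^{-n}\ \text{ otherwise}.$$
All monomials on $W$ other than $x^T$ keep their uniform means, and the origin has probability $2^{1-n}$. Set $x_v=1$ exactly at the origin, and set the remaining $x_{u_{T'}}$ to one. This again represents the rest of $z$. □

## 4 A polynomial-time decomposition algorithm

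Hypergraphs are given by their lists of nodes and edges. There may be exponentially many clusters, but they need not be enumerated.

**Proposition 1.** *Given $G$ and $U$, one can decide in polynomial time whether $U$ is removable.*

*Proof.* Consider pairs $(u,T)$ with $u\in U$ and $T\subseteq V\setminus U$. For every edge $e$ and all $u,u'\in e\cap U$, possibly equal, allow a move from $(u,T)$ to $(u',T\cup(e\setminus U))$.

The edges used in a nonempty sequence of moves form a cluster. Conversely, every cluster can be listed, with repetitions, so that consecutive edges share a node of $U$. The sets $T$ reachable from the pairs $(u,\emptyset)$ are therefore $\emptyset$ and the members of $\mathcal T(G,U)$.

Run a graph search from these pairs, stopping as soon as some $T\notin F(G)$ appears. At most $|U||F(G)|$ pairs are expanded, each with at most $|E||U|$ moves. □

A *split* is a separation in which $U_1,U_2$ are nonempty and $U_1$ is removable. The procedure below follows the pattern of decomposition by clique separators [19] and of [5, Section 4].

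**Proposition 2.** *In polynomial time, one can decompose $\mathcal S_G$ into the multilinear sets of at most $\binom{|V|}{2}+1$ section hypergraphs, none of which has a split.*

*Proof.* Let $\Gamma$ be the graph on $V$ in which two nodes are adjacent if they share an edge of $G$. For each $T\in F(G)$ and each component $U$ of $\Gamma-T$, test whether $U$ is removable and $U\cup T\ne V$. If so, the section hypergraphs on $U\cup T$ and $V\setminus U$ form a split.

This search succeeds whenever a split exists. Given a split, let $U$ be a component of $\Gamma[U_1]$. Every $U$-cluster is a $U_1$-cluster with the same trace, so $U$ is removable. The set $E_U$ is empty or a cluster, so $T=t(E_U)\in F(G)$. Moreover, $U$ is a component of $\Gamma-T$, and $U\cup T\subseteq V(G_1)\ne V$.

Apply the search recursively. By Theorem 1, the result is a decomposition. To bound the number of steps, count pairs of nonadjacent nodes. Since $T\in F(G)$, a nonadjacent pair in either new part is nonadjacent in the parent and is not contained in the other part. A pair with one node in $U$ and the other outside $U\cup T$ is nonadjacent in the parent and belongs to neither part. The total count over all parts thus decreases at each step, so there are at most $\binom{|V|}{2}$ splits. □

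## 5 The complexity of deciding decomposability

Theorem 3 quantifies over the second part. When both parts are fixed, the problem is much harder.

**Theorem 5.** *Given a hypergraph $G$ of arbitrary rank and a separation $(G_1,G_2)$, it is $\Pi_2^p$-complete to decide whether $\mathcal S_G$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$. This remains true when $W$ is an edge of $G$ and each $G_i$ has exactly one node and one edge outside $\bar G$.*

The proof passes through questions about the extreme rays of $C(G)$, that is, the facets of $\mathrm{MP}_G$. This route was suggested by the hardness of finding vertices with prescribed properties in explicitly given polyhedra [13].

Consider the cone of nonnegative functions in a linear space of functions on a finite set. We call a nonzero element *extreme* if it spans an extreme ray. Every element of the cone is a sum of extreme elements. We use the following standard fact.

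$(*)$ A nonzero element $g$ is extreme if and only if every element of the cone that vanishes at all zeros of $g$ is a multiple of $g$.

### 5.1 From facets to separations

**Lemma 4.** *Let $e,f$ be distinct edges of a hypergraph $K$, and obtain $\bar G$ by deleting them. Obtain $G_1$ from $\bar G$ by adding a node $u$ and the edge $e\cup\{u\}$, and obtain $G_2$ by adding a node $v$ and the edge $f\cup\{v\}$. Then $\mathcal S_{G_1\cup G_2}$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$ if and only if no extreme element of $C(K)$ has $c_ec_f\ne0$.*

*Proof.* Let $K_1$ and $K_2$ be $\bar G$ with $e$ and $f$ restored, respectively. The functions $\min_{\{u\}}g_1$, $g_1\in L(G_1)$, lie in $L(K_1)$ by Lemma 2. They exhaust $L(K_1)$, because
$$\min_{x_u\in\{0,1\}}\big(\gamma x_ux^e+|\gamma|(1-x_u)\big)=\gamma x^e\qquad(\gamma\in\mathbb R).$$
The same holds for $G_2$ and $K_2$.

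Since $L(K_1)\cap L(K_2)=L(\bar G)$, condition (1) has a solution exactly when $m_1+m_2\in C(K_1)+C(K_2)$. By Lemma 1, decomposability is therefore equivalent to $C(K)=C(K_1)+C(K_2)$. This says that every extreme element of $C(K)$ has $c_f=0$ or $c_e=0$. □

The next construction lets us prescribe the sign of one coefficient.

**Lemma 5.** *Let $H$ be a hypergraph in which $p=V(H)$ is an edge, and let $f\ne p$ be another edge. In polynomial time one can construct a hypergraph $K$ with three distinct edges $e',f',V(K)$ such that the following are equivalent:*

*(i) Some extreme element of $C(H)$ has $c_p<0$ and $c_f\neq0$.*

*(ii) Some extreme element of $C(K)$ has $c_{e'}c_{f'}\ne0$.*

*Proof.* Let $q$ be a set of two new nodes. Put
$$H_0=(p\cup q,\{p,q,p\cup q\}),\qquad H_1=H\cup H_0,\qquad \theta=(1-x^p)(1-x^q).$$

*Step 1: the extreme elements of $C(H_0)$ with $c_pc_q\ne0$ are the positive multiples of $\theta$.*

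Write $g\in C(H_0)$ as $g_p+g_q+\gamma x^px^q$, where $g_p,g_q\in L(H_0)$ depend only on the variables of $p$ and $q$, respectively. Let $g_p^*(x)$ be the minimum of $g_p$ over all points with the same value of $x^p$, and define $g_q^*$ likewise. Then
$$g=(g_p-g_p^*)+(g_q-g_q^*)+(g_p^*+g_q^*+\gamma x^px^q), \tag{2}$$
and all three terms lie in $C(H_0)$. The first has $c_q=0$ and the second has $c_p=0$. The third is a nonnegative combination of $x^px^q$, $x^p(1-x^q)$, $(1-x^p)x^q$ and $\theta$. Hence an extreme $g$ with $c_pc_q\ne0$ is a multiple of $\theta$.

Conversely, if $g$ vanishes at all zeros of $\theta$, so does each term of (2). The first two terms are then identically zero, and the third is a multiple of $\theta$. By $(*)$, $\theta$ is extreme.

*Step 2: $C(H_1)$ and $C(H)$ have the same extreme elements with $c_f\ne0$.*

The set $q$ is removable in $H_1$, so Theorem 1 gives $C(H_1)=C(H_0)+C(H)$. Since $c_f$ vanishes on $C(H_0)$, an extreme element of $C(H_1)$ with $c_f\neq0$ lies in $C(H)$ and is extreme there.

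Conversely, let $g$ be extreme in $C(H)$ with $c_f(g)\ne0$, and write it as a sum of extreme elements of $C(H_1)$. One summand $g'$ has $c_f(g')\neq0$. Then $g'$ and $g-g'$ lie in $C(H)$, so $g$ is a multiple of $g'$.

*Step 3: construction of $K$.*

Add a node $r$ and define
$$F(K)=F(H_0)\cup\{T\cup\{r\}:T\in F(H_1),\ T\ne p\},\qquad e'=q,\qquad f'=f\cup\{r\}.$$
Writing $g=(1-x_r)g_0+x_rg_1$ identifies $C(K)$ with
$$\{(g_0,g_1)\in C(H_0)\times C(H_1):c_p(g_0)=c_p(g_1)\}.$$
Here $c_{e'}(g)=c_q(g_0)$ and $c_{f'}(g)=c_f(g_1)$.

Suppose that $g_0$ and $g_1$ are nonzero, and let $\Phi_i$ be the smallest face of $C(H_i)$ containing $g_i$. The pair $(g_0,g_1)$ lies in the relative interior of $\Phi_0\times\Phi_1$, and the equation $c_p(g_0)=c_p(g_1)$ lowers the dimension of this product by at most one. Hence $g$ is extreme exactly when both faces are rays and the equation does lower the dimension. Equivalently, $g_0$ and $g_1$ are extreme and their common value of $c_p$ is nonzero.

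Since $c_p(\theta)=-1$, Steps 1 and 2 now give the equivalence of (i) and (ii). □

### 5.2 Encoding a quantified formula

It is $\Pi_2^p$-complete to decide whether a sentence $\forall\alpha\,\exists\beta\,\varphi(\alpha,\beta)$ is true, where $\varphi$ is a 3-CNF formula [18, 20].

**Lemma 6.** *From such a sentence one can construct, in polynomial time, a hypergraph $H=(V,E)$ with $V\in E$ and an edge $f\neq V$, such that the sentence is false if and only if some extreme element of $C(H)$ has $c_V<0$ and $c_f\ne0$.*

*Proof.* Assume that every variable occurs in a clause. Add a new existential variable $\beta_0$ as a literal to every clause, and add the clause $\varphi_0=\neg\beta_0$. The truth value of the sentence is unchanged. Denote the other clauses by $\varphi_1,\dots,\varphi_m$, and regard all clauses as $0/1$ functions.

Let $N$ contain a node for each variable and a node $o_j$ for each clause. Let $N_j$ consist of $o_j$ and the variables of $\varphi_j$, so that $|N_j|\le5$. Let $\mathcal N$ be the family of all subsets of the sets $N_j$. Let $I$ consist of the universal variables and all the $o_j$, and put $k=|I|$. We take
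$$f=N_0=\{o_0,\beta_0\}.$$

We use the complemented variables $y_i=1-x_i$, and identify a binary point $y$ with its support. Define
$$Z=\{y\in\{0,1\}^N:y_{o_j}\le\varphi_j(y)\text{ for all }j\},$$
and let $Z_I$ be its projection onto the coordinates in $I$. The sentence is true exactly when $Z_I=\{0,1\}^I$. In either case, a suitable choice of $\beta_0$ shows that $Z_I$ contains the origin and all unit vectors.

Let $\psi:\{0,1\}^N\to Z$ replace each $y_{o_j}$ by $y_{o_j}\varphi_j(y)$. This map fixes $Z$ pointwise. Composition with $\psi$ preserves $\operatorname{span}\{y^T:T\in\mathcal N\}$, since it maps a function of the variables in $N_j$ to another such function.

The node set of $H$ will be $V=N\cup\{w\}\cup A$. The set $A$ consists of three nodes $s_1,s_2,s_3$ and further nodes supplied by Claim 1. Let $L_0$ be the space of polynomials
$$Q=h(y_N)+y_w\lambda(y_I)+\sum_{t\in A}a_ty_t, \tag{3}$$
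where $h\in\operatorname{span}\{y^T:T\in\mathcal N\}$ and $\lambda$ is affine. Write $Q_T$ for the coefficient of $y^T$. With $M=k(k+1)|\mathcal N|$, define the following linear functions of $Q$:
$$b=a_{s_1}+a_{s_2},\qquad \rho=b+\sum_{S\in\mathcal N}\big(h(\psi(S))+b\big),$$
$$\ell(Q)=\lambda(\emptyset)+\sum_{i\in I}\lambda(\{i\})-M\rho .$$
The first two claims turn $-\ell$ into a single coefficient. The last two relate its sign to the sentence.

**Claim 1.** *In polynomial time one can construct $A$ and a family $D\subseteq 2^V$ that contains $\emptyset$, is closed under taking subsets, has no member containing two of $s_1,s_2,s_3$, and satisfies*
$$\sum_{\sigma\in D}(-1)^{|\sigma|}Q(\sigma)=\ell(Q)\qquad\text{for all }Q\in L_0. \tag{4}$$

*Proof of claim.* The family
$$F_0=\mathcal N\cup\{\{w\},\{s_1\},\{s_2\},\{s_3\}\}\cup\{\{w,i\}:i\in I\}$$
is closed under taking subsets. We have $\ell(Q)=\sum_{T\in F_0}\ell_TQ_T$, where the $\ell_T$ are integers of polynomially bounded absolute value and $\ell_\emptyset=-M|\mathcal N|$.

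Start with $D=F_0$. The left side of (4) is then $\sum_{T\in F_0}\chi_TQ_T$, with integers $|\chi_T|\le|F_0|$. We correct these coefficients by the following operation. Choose $T\in F_0$ and a graph $\Gamma$ on new nodes. Put these nodes in $A$, and add to $D$ all sets $\sigma\cup\tau$ where $\sigma\subseteq T$ and $\tau$ is a single node or an edge of $\Gamma$. This preserves the structural requirements on $D$. Note that $Q(\sigma\cup\tau)=Q(\sigma)+\sum_{t\in\tau}a_t$.

If $T\ne\emptyset$, the terms $a_t$ cancel, and the left side of (4) changes by
$$\big(|E(\Gamma)|-|V(\Gamma)|\big)(-1)^{|T|}Q_T.$$
A single node and $K_4$ minus an edge give the two changes $\pm Q_T$.

If $T=\emptyset$ and $\Gamma$ is a single edge, the terms $a_t$ cancel again, and the change is $-Q_\emptyset$. This sign suffices. Indeed, $M|\mathcal N|\ge|\mathcal N|+k+4=|F_0|$, so $\ell_\emptyset\le\chi_\emptyset$.

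Polynomially many operations, each adding a bounded number of sets, now give (4). ◇

Define $H$ by
$$F(H)=F_0\cup\{\{t\}:t\in A\}\cup\{V\setminus\sigma:\sigma\in D\}.$$
Let $R$ be the set of binary points $y$ outside $D$. It is closed under increasing coordinates, and it contains every point at which two of $y_{s_1},y_{s_2},y_{s_3}$ equal one. In particular,
$$y\in R\quad\text{whenever at most one coordinate of }y_A\text{ is zero}. \tag{5}$$
By (5), an element of $L_0$ is determined by its values on $R$. Thus $(*)$ applies to the cone
$$C_R=\{Q\in L_0:Q\ge0\text{ on }R\}.$$

**Claim 2.** *Some extreme element of $C(H)$ has $c_V<0$ and $c_f\ne0$ if and only if some extreme $Q\in C_R$ has $\ell(Q)>0$ and $Q_f\ne0$.*

*Proof of claim.* The family $F_0\cup\{\{t\}:t\in A\}$ is closed under taking subsets, so its monomials in $x$ span $L_0$. The $|D|$ independent monomials $x^{V\setminus\sigma}$, $\sigma\in D$, vanish on $R$. They therefore span the space $L_D$ of all functions vanishing on $R$. Hence $L(H)=L_0\oplus L_D$.

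Send $g\in L(H)$ to its $L_0$-component together with its values on $D$. This linear bijection maps $C(H)$ onto $C_R\times\mathbb R_+^D$. Let $\delta_\sigma$ be the indicator function of the point $y=\sigma$. The extreme elements of $C(H)$ are thus the positive multiples of $\delta_\sigma$, $\sigma\in D$, and the functions
$$g=Q-\sum_{\sigma\in D}Q(\sigma)\delta_\sigma,\qquad Q\text{ extreme in }C_R.$$

Since $x^f\in L_0$, it is not among the monomials spanning $L_D$, so $c_f$ vanishes on $L_D$. This excludes the $\delta_\sigma$. For the remaining elements, $c_f(g)=c_f(Q)=Q_f$, because $f$ has two elements and is maximal in $F_0$. Finally, $c_V(Q)=0$ and $c_V(\delta_\sigma)=(-1)^{|\sigma|}$, so (4) gives $c_V(g)=-\ell(Q)$. ◇

**Claim 3.** *If the sentence is true, every extreme $Q\in C_R$ with $Q_f\ne0$ has $\ell(Q)\le0$.*

*Proof of claim.* The functions
$$1-y_t\quad(t\in A),\qquad y_wy_i,\quad y_w(1-y_i)\quad(i\in I) \tag{6}$$
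lie in $C_R$. None is a multiple of $Q$, since none involves $y^f$. By $(*)$, each of them equals one at some zero of $Q$ in $R$.

Take a zero with $y_t=0$ and raise $y_t$ to one. The point stays in $R$, so $a_t\ge0$ for every $t\in A$. In particular, $b\ge0$. Evaluating $Q$ at points where $y_A$ has support $\{s_1,s_2\}$ gives
$$h+b\ge0,\qquad h+b+\lambda\ge0\qquad\text{on }\{0,1\}^N. \tag{7}$$
Thus $\rho\ge b$.

The nonnegative function $(h+b)\circ\psi$ has all its monomials in $\mathcal N$. Each of its coefficients is an alternating sum of its values at members of $\mathcal N$, and so has absolute value at most $\rho-b$. Therefore
$$h+b\le|\mathcal N|(\rho-b)\qquad\text{on }Z.$$
Put $\varepsilon=|\mathcal N|\rho$, and let $\xi$ minimize $\lambda$ on $\{0,1\}^I$. Since the sentence is true, $\xi\in Z_I$. By (7),
$$\lambda(\xi)\ge-|\mathcal N|(\rho-b)\ge b-\varepsilon. \tag{8}$$

Let $\lambda_i$ be the coefficient of $y_i$ in $\lambda$. By (6), $Q$ has a zero with $y_w=1$ and $y_i\ne\xi_i$. At that point, $h\ge-b$, $\lambda\ge\lambda(\xi)+|\lambda_i|$, and the last term of (3) is nonnegative. Hence
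$$\lambda(\xi)+|\lambda_i|\le b\qquad(i\in I).$$
Together with (8), this yields $|\lambda_i|\le\varepsilon$ for all $i$, and
$$\max\lambda=\lambda(\xi)+\sum_{i\in I}|\lambda_i|\le b+(k-1)\varepsilon\le k\varepsilon.$$
Consequently $\ell(Q)\le(k+1)k\varepsilon-M\rho=0$. ◇

**Claim 4.** *If the sentence is false, some extreme $Q\in C_R$ has $\ell(Q)>0$ and $Q_f\ne0$.*

*Proof of claim.* Choose $\xi\in\{0,1\}^I\setminus Z_I$. Let $d(y_I,\xi)$ be the Hamming distance, an affine function of $y_I$. The polynomial
$$Q^*=\sum_{j=0}^m y_{o_j}\big(1-\varphi_j(y)\big)+y_w\big(d(y_I,\xi)-1\big)$$
belongs to $L_0$. It is nonnegative: the second term is at least $-1$ and is negative only when $y_I=\xi$, in which case the first term is at least one.

Write $Q^*$ as a sum of extreme elements of $C_R$. One of them, say $Q$ as in (3), has $\lambda(\xi)<0$. Like $Q^*$, it vanishes at every point of $R$ with $y_N\in Z$ and $y_w=0$. By (5), all $a_t$ are zero and $h$ vanishes on $Z$. It follows that $\rho=0$ and that $\lambda\ge0$ on $Z_I$. A nonzero affine function cannot vanish at the origin and at all unit vectors, and these points lie in $Z_I$. Hence $\ell(Q)>0$.

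Suppose that $Q_f=0$. The points $\emptyset$ and $\{o_0\}$ lie in $Z$, so the coefficient of $y_{o_0}$ in $h$ is also zero. Thus $h$ does not depend on $y_{o_0}$. Choose $y_N$ with $y_I=\xi$ and $y_{\beta_0}=1$. Setting $y_{o_0}$ to zero gives a point of $Z$, so $h(y_N)=0$. With $y_w=1$ and all coordinates of $y_A$ equal to one, we obtain a point of $R$ at which $Q=\lambda(\xi)<0$, a contradiction. ◇

Claims 2–4 prove the lemma. □

*Proof of Theorem 5.* Apply Lemmas 6, 5 and 4 in this order. The resulting separation is decomposable exactly when the sentence is true. Each side has one node and one edge outside $\bar G$, and $W=V(K)$ is an edge. This proves hardness.

For membership, let $P$ be the polytope defined by the descriptions of $\mathrm{MP}_{G_1}$ and $\mathrm{MP}_{G_2}$. Facets of $0/1$ polytopes have polynomial encoding size, and hence so do the vertices of $P$ [17, Chapter 10]. If decomposability fails, some vertex $z$ of $P$ violates a facet-defining inequality of $\mathrm{MP}_G$.

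Guess $z$, this inequality, and convex combinations certifying that the two restrictions of $z$ belong to $\mathrm{MP}_{G_1}$ and $\mathrm{MP}_{G_2}$. By Carathéodory's theorem, these can be chosen of polynomial size. The combinations and the violation can be checked in polynomial time. Validity of the inequality requires one universal quantifier over $\{0,1\}^V$. Thus non-decomposability is in $\Sigma_2^p$. □

The reduction relies on the large edges $V\setminus\sigma$. We leave open the complexity of deciding decomposability for hypergraphs of fixed rank at least three.
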